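# MINIMAXITY OF INVARIANT PROCEDURES UNDER MONOTONE TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

Consider a decision problem that is invariant under all increasing transformations of one or several measurement scales, each observation consisting of finitely many real readings and a discrete label. Suppose that the group acts continuously on a compact metric action space and that the loss is nonnegative and lower semicontinuous. It is proved that, whatever the joint law of the observations, every procedure can be replaced by an invariant one with no larger maximum risk and no larger maximum expected sample size. Smooth convex transformations are already least favorable.

As a consequence, for independent sampling and the Cramér–von Mises loss with weight $1/(F(1-F))$, the empirical distribution function is exactly minimax over the continuous concave, unimodal and monotone failure rate families. For sample sizes $n\ge4$ and families given by continuous bounds on $Q''/Q'$, where $Q$ is the quantile function, it is minimax if and only if one of the two bounds is absent.

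*AMS subject classifications.* Primary 62C20; secondary 62G05, 62G10, 62L12.

*Key words and phrases.* Hunt–Stein theorem, invariant estimator, rank test, least favorable prior, sequential estimation, shape restriction.

## 1. Introduction

This paper proves a Hunt–Stein theorem for the group of monotone transformations and uses it to study the families over which the empirical distribution function (EDF) is minimax. Our starting point is the problem of Aggarwal (1955).

Let $X_1,X_2,\dots$ be independent with distribution function $F\in\Theta$, the class of continuous distribution functions on the line. An action is a nondecreasing function $a$ with values in $[0,1]$, and the loss is

$$L(F,a)=\int (F-a)^2\,d\mu_F,\qquad d\mu_F=\frac{dF}{F(1-F)}.\tag{1.1}$$

If $Y_1<\dots<Y_n$ are the order statistics, $Y_0=-\infty$ and $Y_{n+1}=\infty$, the invariant estimators are the step functions

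$$d(t)=u_j\quad\text{for } Y_j\le t<Y_{j+1},\qquad j=0,\dots,n.\tag{1.2}$$

The best levels are $u_j=j/n$. They give the EDF $\hat F_n$, whose risk is $1/n$ for every $F\in\Theta$.

Yu and Chow (1991) proved that $\hat F_n$ is minimax, although it is inadmissible for $n\ge3$ [Yu (1989), following Brown (1988)]. Their result was carried over to the Kolmogorov–Smirnov loss by Yu and Phadia (1992). It was extended to wider classes of integrated losses by Yu (1992), Stępień-Baran (2010) and Jafari Jozani, Leblanc and Marchand (2014). These papers treat one independent univariate sample of fixed size, with no restriction on the shape of $F$. Under shape restrictions, the minimax results known to us are asymptotic [Kiefer and Wolfowitz (1976), Millar (1979), Lo (1986), Wang (1986)].

The general reason for an invariant rule to be minimax is the Hunt–Stein theorem, whose sequential form is due to Kiefer (1957). It applies to amenable locally compact groups, and the monotone group is not locally compact. Pestov (1998) showed that this group is extremely amenable. That property concerns uniformly continuous functions on the group, which measurable decision rules need not produce.

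We obtain three results.

First, Theorem 3 gives the Hunt–Stein conclusion for the monotone group, for compact metric action spaces with a continuous group action and for nonnegative lower semicontinuous losses. The data may be dependent, tied, censored, multivariate or collected sequentially. The theorem applies to tests and confidence bands as well as to estimators.

Second, consider a family $\mathcal F\subset\Theta$ with the following property.

> **(1.3)** There are an open interval $I$ and an $F_0\in\Theta$ concentrated on $I$ such that $\mathcal F$ contains $F_0\circ g^{-1}$ for every convex increasing $C^\infty$ diffeomorphism $g$ of $I$, or else for every concave one.

Theorem 4 shows that under (1.1), for every $n\ge1$, $\hat F_n$ is minimax over such a family, even among randomized sequential procedures with expected sample size at most $n$. With $F_0$ exponential, $g^{-1}$ is the cumulative hazard, so (1.3) holds for the continuous distributions with decreasing failure rate and for those with increasing failure rate. Hence it also holds for the larger families of concave distribution functions on $(0,\infty)$ and of unimodal ones.

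Third, Theorems 5 and 6 give a converse for $n\ge4$. For example, log-concavity of $F$ alone, or of $1-F$ alone, leaves $\hat F_n$ minimax, but the two together do not. We do not settle the converse for $n\le3$.

Several ingredients come from earlier work. Averaging over the group is the method of Hunt and Stein. Our priors are built from the random increasing sequences of Jakobsen (2015). Gravin, Sun and Tang (2023) used such sequences to show that comparison-based algorithms are optimal in finite online problems with ordinal rewards; see also Moran, Snir and Manber (1985). Schneider and Thom (2020) proved a related asymptotic invariance for actions on countable ordered sets. What must be added here is a passage to smooth convex maps of a continuum and to actions, such as functions, that are themselves moved by the group.

In Section 2 we state two preliminary theorems and deduce Theorem 3. The idea is to average a procedure over random maps whose values on a finite set are nearly invariant in law. These values determine the transformed data exactly and the transformed action approximately, which is enough. Section 3 proves the preliminary theorems, Section 4 gives applications, and Section 5 gives the converse.

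## 2. Minimaxity results for general invariant problems

Let $I$ be an open interval and $H$ its group of increasing homeomorphisms. A fixed increasing homeomorphism of $I$ onto $(0,1)$ identifies $H$ with the group $H_+[0,1]$ of increasing homeomorphisms of $[0,1]$, which carries the uniform topology. For a problem with $p$ scales, let $G=H^p$ act on $T=\{1,\dots,p\}\times I$, the $s$th factor acting on the $s$th copy of $I$.

Throughout, $S$ denotes the set of $g\in G$ whose components are convex $C^\infty$ diffeomorphisms. All statements remain true with "concave" in place of "convex."

An observation has the form $(c;t_1,\dots,t_m)$. The label $c$ lies in a countable set, $m\ge0$ may vary, and the readings $t_i$ lie in $T$. The label may record, for instance, a treatment group or a censoring indicator. Let $\mathcal X$ be the space of observations. The group moves the readings and fixes the label.

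An orbit of $G$ in $\mathcal X^n$ is specified by the labels, the numbers and scales of the readings, and their ranks within each scale, ties included. So there are countably many orbits, and they are Borel sets.

We make two assumptions.

**(A1)** The action space $A$ is a nonempty compact metric space with a jointly continuous action of $G$.

**(A2)** The parameter is $(\theta,g)\in\Xi\times G$, where $\Xi$ is any set. The data are $X_i=gW_i$, where $W=(W_1,W_2,\dots)$ has an arbitrary law $P_\theta$ on $\mathcal X^\infty$. The loss for taking action $a$ after $n$ observations is $\ell_{\theta,n}(W,g^{-1}a)$, where $\ell_{\theta,n}$ is Borel, has values in $[0,\infty]$, and is lower semicontinuous in its second argument.

Write $x^n=(x_1,\dots,x_n)$. A *procedure* $\delta=(\delta_n)_{n\ge0}$ is a sequence of Borel kernels from $\mathcal X^n$ to $A$ with $\sum_n\delta_n(x^n;A)\le1$ for all $x\in\mathcal X^\infty$. Here $\delta_n(x^n;B)$ is the conditional probability that the sample size $N$ equals $n$ and the action lies in $B$. The procedure has *fixed size $n$* if $\delta_n(\cdot\,;A)\equiv1$. The risk and the expected sample size are

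$$R(\theta,g,\delta)=E_\theta\sum_{n\ge0}\int \ell_{\theta,n}(W,g^{-1}a)\,\delta_n(gW^n;da),\tag{2.1}$$

$$M(\theta,g,\delta)=E_\theta\sum_{n\ge0}\Big(1-\sum_{i\le n}\delta_i(gW^i;A)\Big).\tag{2.2}$$

If $M$ is finite, sampling stops almost surely. The procedure is *invariant* if $\delta_n(gx;gB)=\delta_n(x;B)$ for all $n,x,g,B$. In that case (2.1) and (2.2) do not depend on $g$, and we omit it.

Let $\Delta(U,V)=\sup_B|P(U\in B)-P(V\in B)|$. The next two theorems are proved in Section 3.

**THEOREM 1.** *There are random elements $g_1,g_2,\dots$ of $S$ such that, for every finite $D\subset T$ and every $h\in G$,*

$$\Delta\big((g_kh)|_D,\ g_k|_D\big)\to0.\tag{2.3}$$

**THEOREM 2.** *Assume* (A1).

(i) *Given any procedures $\delta^1,\delta^2,\dots$, put $\bar\delta^k_n(x;B)=E\,\delta^k_n(g_kx;g_kB)$. Every subsequence has a further subsequence along which $\bar\delta^k_n(x;\cdot)\to\delta^*_n(x;\cdot)$ weakly for all $n$ and all $x\in\mathcal X^n$, where $\delta^*$ is an invariant procedure.*

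(ii) *If $\delta$ is invariant, then $\delta_n(x;\cdot)$ is carried by the compact set*

$$A_x=\{a\in A:\ ha=a\text{ for every }h\in G\text{ with }hx=x\}.$$

We can now prove the main result.

**THEOREM 3.** *Assume* (A1) *and* (A2).

(i) *For every procedure $\delta$ there is an invariant procedure $\delta^*$, depending on neither the laws $P_\theta$ nor the loss, such that for all $\theta$,*

$$R(\theta,\delta^*)\le\sup_{g\in S}R(\theta,g,\delta),\qquad M(\theta,\delta^*)\le\sup_{g\in S}M(\theta,g,\delta).$$

*If $\delta$ has fixed size $n$, so does $\delta^*$.*

(ii) *Among procedures of fixed size $n$, there is an invariant one that is minimax both over $\Xi\times G$ and over $\Xi\times S$.*

(iii) *If $\Xi$ is a single point, the procedure in* (ii) *can be chosen nonrandomized. Moreover, the Bayes risks of the laws of the $g_k$ converge to the minimax risk.*

Thus in case (iii) one sequence of priors is least favorable for all sample sizes, sampling laws and losses.

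**PROOF OF THEOREM 3.** Take $\delta^k$ and a convergent subsequence as in Theorem 2. Let $e$ be the identity of $G$. By Tonelli's theorem, $R(\theta,e,\bar\delta^k)=E\,R(\theta,g_k,\delta^k)$, and similarly for $M$. Under weak convergence on $A$, total masses converge and the integral of a nonnegative lower semicontinuous function is lower semicontinuous. Fatou's lemma in (2.1) and (2.2) therefore gives, along the subsequence,

$$R(\theta,\delta^*)\le\liminf E\,R(\theta,g_k,\delta^k),\qquad M(\theta,\delta^*)\le\liminf E\,M(\theta,g_k,\delta^k).\tag{2.4}$$

If all the $\delta^k$ have fixed size $n$, so does $\delta^*$. Taking $\delta^k=\delta$ proves (i).

Let $v$ be the minimax risk over $\Xi\times S$ for fixed size $n$. Choose $\delta^k$ whose maximum risks over this set tend to $v$. By (2.4), the risk of $\delta^*$ is at most $v$ on all of $\Xi\times G$. This proves (ii).

For (iii), the Bayes risks $b_k$ satisfy $b_k\le v$. Take $\delta^k$ with average risk at most $b_k+1/k$, and start from a subsequence along which $b_k\to\liminf b_k$. Then (2.4) gives $v\le R(\theta,\delta^*)\le\liminf b_k$.

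It remains to remove the randomization. Choose a point $x_O$ in each orbit $O\subset\mathcal X^n$. For $x\in O$, linear interpolation in the coordinate $(0,1)$ gives $h_x\in G$, continuous in $x$, with $h_xx_O=x$. Put

$$r_O(a)=E_\theta\big[1(W^n\in O)\,\ell_{\theta,n}(W,h_{W^n}a)\big].$$

By invariance, $R(\theta,\delta^*)=\sum_O\int r_O(a)\,\delta_n^*(x_O;da)$. The function $r_O$ is lower semicontinuous by Fatou's lemma. By Theorem 2(ii), the compact set $A_{x_O}$ carries the probability $\delta_n^*(x_O;\cdot)$, so it is nonempty.

Let $a_O$ minimize $r_O$ on $A_{x_O}$, and set $d(x)=h_xa_O$ for $x\in O$. This rule is Borel, and it is invariant because $h_{gx}^{-1}gh_x$ fixes $x_O$. Its risk is $\sum_Or_O(a_O)\le R(\theta,\delta^*)$. □

## 3. Proofs of Theorems 1 and 2

We use two published results. The first is also Lemma 2.4 of Gravin, Sun and Tang (2023).

**LEMMA 1** [Jakobsen (2015), Corollary 17]. *For every $r\ge1$ and $\varepsilon>0$, there are bounded random integers $1\le J_1<\dots<J_r$ such that $\Delta((J_i)_{i\in B},(J_i)_{i\in B'})\le\varepsilon$ whenever $B,B'\subset\{1,\dots,r\}$ have the same size.*

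**LEMMA 2** [Megrelishvili (2001)]. *Every strongly continuous unitary representation of $H_+[0,1]$ is trivial.*

**PROOF OF THEOREM 1.** It suffices to treat $p=1$, since we may take independent components and $\Delta$ is subadditive over independent coordinates. We first construct maps of the line that satisfy (2.3), and then make them convex.

(A) Fix $k$ and put $K=k^2$. Take $J_{-K}<\dots<J_K$ from Lemma 1 with $\varepsilon=1/k$, and let $J^*$ be a nonrandom upper bound for them. Let $\omega,\xi_{-K},\dots,\xi_K$ be uniform on $[0,1]$, independent of each other and of $J$. Define

$$V_{-K-1}=0,\qquad V_i=J_i+\xi_i\quad(|i|\le K),\qquad V_{K+1}=J^*+1.$$

This sequence is nondecreasing. Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$v_k(t)=\frac tk+\sum_{i=-K}^{K+1}(V_i-V_{i-1})\,\chi\big(k(kt+\omega-i)\big).\tag{3.1}$$

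Then $v_k$ is an increasing $C^\infty$ diffeomorphism of the line, and

$$v_k(t)=V_i+t/k\qquad\text{if }|i|\le K\text{ and }i+1/k\le kt+\omega<i+1.\tag{3.2}$$

Fix $t_1<\dots<t_m$. For large $k$ and every $\omega$, the integers $i_l=\lfloor kt_l+\omega\rfloor$ are distinct and lie in $[-K,K]$. Outside a set of $\omega$ of probability at most $m/k$, (3.2) applies to all the $t_l$.

Condition on such an $\omega$. Shifting $\xi_{i_l}$ by $t_l/k$ changes its law by at most $|t_l|/k$ in total variation. By Lemma 1, $(V_{i_1},\dots,V_{i_m})$ is within $1/k$ of $(V_1,\dots,V_m)$. Hence, for large $k$,

$$\Delta\big((v_k(t_l))_{l\le m},\ (V_l)_{l\le m}\big)\le\frac{m+1+\sum_l|t_l|}{k}.\tag{3.3}$$

The second vector does not depend on the $t_l$. So the distance $\Delta$ between the images under $v_k$ of any two increasing $m$-tuples tends to $0$, which is (2.3). This property is preserved if $v_k$ is preceded by a fixed strictly increasing map, or followed by a nonrandom map depending on $k$.

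(B) Let $\tau$ be an increasing $C^\infty$ diffeomorphism of $I$ onto the line, and let $v_k^0$ be one fixed realization of $v_k$. Set

$$e_k=\tau^{-1}\circ(v_k^0)^{-1}\circ v_k\circ\tau.$$

All realizations of $v_k$ agree for $|t|\ge k+2$. Thus $e_k$ is the identity outside a nonrandom compact interval $C=[c,c']\subset I$, and it maps $C$ onto itself.

The derivatives $e_k'>0$ and $e_k''$ are continuous in $(t,J,\xi,\omega)$, which ranges over a compact set when $t\in C$. So there is a nonrandom $b\ge1$, depending on $k$, with

$$|e_k''|\le b\,(e_k')^2\quad\text{on }C.\tag{3.4}$$

The map $y\mapsto y+\exp(2b(y-c))$ takes $I$ onto an open interval that is bounded on the same sides as $I$. Following it by an increasing affine map gives a convex diffeomorphism $\kappa$ of $I$, with $\kappa''\ge b\kappa'$ on $C$.

Put $g_k=\kappa\circ e_k$. Outside $C$ we have $g_k=\kappa$. On $C$, by (3.4),

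$$g_k''=\kappa''(e_k)(e_k')^2+\kappa'(e_k)e_k''\ge0.$$

Hence $g_k\in S$, and (2.3) holds by part (A). For the concave case, carry out the construction on $-I$ and use $t\mapsto-g_k(-t)$. □

**PROOF OF THEOREM 2.** (i) Fix $n$, $x\in\mathcal X^n$, $h\in G$ and a continuous $f:A\to[0,1]$. We claim that

$$\int f(h^{-1}a)\,\bar\delta^k_n(hx;da)-\int f(a)\,\bar\delta^k_n(x;da)\to0.\tag{3.5}$$

The left side equals $E\Psi_k(g_kh)-E\Psi_k(g_k)$, where

$$\Psi_k(g)=\int f(g^{-1}a)\,\delta^k_n(gx;da).$$

Let $\varepsilon>0$. By (A1), $\sup_a|f(ua)-f(a)|\le\varepsilon$ for all $u$ in a neighborhood of the identity. An element of $H_+[0,1]$ that fixes all multiples of $1/r$ is within $1/r$ of the identity. So there is a finite $D\subset T$, containing the readings of $x$, such that this bound holds whenever $u$ fixes $D$ pointwise.

Suppose $g$ and $\tilde g$ agree on $D$. Then $gx=\tilde gx$, so the same measure appears in $\Psi_k(g)$ and $\Psi_k(\tilde g)$. Also $g^{-1}a=u\,\tilde g^{-1}a$, where $u=g^{-1}\tilde g$ fixes $D$. Therefore

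$$|\Psi_k(g)-\Psi_k(\tilde g)|\le\varepsilon.$$

No continuity of $\delta^k_n$ has been used. Taking for $\tilde g$ the piecewise linear interpolant of $g|_D$ shows that $\Psi_k$ is uniformly within $\varepsilon$ of a $[0,1]$-valued Borel function of $g|_D$. Consequently

$$|E\Psi_k(g_kh)-E\Psi_k(g_k)|\le2\varepsilon+\Delta\big((g_kh)|_D,\ g_k|_D\big),$$

and Theorem 1 gives (3.5).

The subprobability measures on $A$ form a weakly compact metrizable space, and there are countably many pairs $(n,O)$. A diagonal argument gives a further subsequence along which $\bar\delta^k_n(x_O;\cdot)$ has a limit $\nu_O$ for every representative $x_O$.

By (3.5), $\bar\delta^k_n(hx_O;\cdot)$ then converges to the image $h\nu_O$ for every $h$. Thus the limit $\delta_n^*(x;\cdot)$ exists at every $x$ and is invariant. It is Borel in $x$, because it equals $h_x\nu_O$ on $O$, with $h_x$ as in Section 2. The bound $\sum_n\delta_n^*(x^n;A)\le1$ follows by passing to the limit in finite partial sums.

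(ii) Let $\nu=\delta_n(x;\cdot)$. Removing the readings of $x$ cuts $T$ into finitely many open intervals. The stabilizer of $x$ is the product of their groups of increasing homeomorphisms, each topologically isomorphic to $H_+[0,1]$.

Each factor preserves $\nu$, and so acts unitarily on $L^2(\nu)$. This action is strongly continuous, by (A1) and the density of the continuous functions. By Lemma 2 it is trivial.

Thus, if $hx=x$ and $f$ is continuous, $f(ha)=f(a)$ for $\nu$-almost every $a$, and hence on the support of $\nu$. Since continuous functions separate points, the support lies in $A_x$. The set $A_x$ is closed by (A1). □

## 4. Minimax results for distribution functions and rank tests

Let $p=1$, and identify two nondecreasing functions from $I$ to $[0,1]$ if they agree at their continuity points. The resulting space $A$ is the space of probability measures on the two-point compactification of $I$. With the weak topology and $ga=a\circ g^{-1}$, it satisfies (A1).

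The stabilizer of a sample is transitive on each gap between its points. So $A_x$ consists of the step functions (1.2), and a transformation moves the jumps without changing the levels.

If $F_0$ is continuous and concentrated on $I$, then $L(F_0\circ g^{-1},a)=L(F_0,g^{-1}a)$. Convergence in $A$ implies pointwise convergence outside a countable set. Hence $L(F_0,\cdot)$ is lower semicontinuous by Fatou's lemma, and (A2) holds.

**THEOREM 4.** *Let $n\ge1$, let $\mathcal F\subset\Theta$ satisfy* (1.3), *and let the observations be independent with distribution $F\in\mathcal F$. Under the loss* (1.1), *every randomized sequential procedure $\delta$ with $\sup_{F\in\mathcal F}E_FN\le n$ satisfies*

$$\sup_{F\in\mathcal F}R(F,\delta)\ge1/n.$$

*Thus taking $n$ observations and using $\hat F_n$ is minimax among these procedures.*

**PROOF.** Restrict the data and the estimates to $I$, and apply Theorem 3(i) with the $W_i$ independent and distributed as $F_0$. The resulting $\delta^*$ has $EN\le n$, and it suffices to show that its risk is at least $1/n$.

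By Theorem 2(ii), when $\delta^*$ stops at time $m$ it uses a step function. By invariance, the probability of stopping at $m$ and the law of the levels depend only on the ranks of the first $m$ observations. These ranks are independent of the order statistics.

For fixed levels, the risk is

$$\sum_{j=0}^m\binom mj\int_0^1(v-u_j)^2v^{j-1}(1-v)^{m-j-1}\,dv.$$

For $m\ge1$ this is minimized by $u_j=j/m$, with value $1/m$. For $m=0$ it is infinite. So the risk of $\delta^*$ is at least $E(1/N)\ge1/EN\ge1/n$. □

**REMARK 4.1.** Lower semicontinuity cannot be dropped from Theorem 3. On $I=(0,1)$, let the loss be $0$ if $a$ is strictly increasing and $1$ otherwise. Every invariant procedure of fixed size has risk $1$, whereas the constant action $a(t)=t$ has risk $0$.

The following examples concern fixed sample sizes.

**EXAMPLE 4.1** (Concave distribution functions). The Kolmogorov–Smirnov loss $\|F-a\|_\infty$ is lower semicontinuous, since the supremum may be taken over the continuity points of $a$. The estimators (1.2) have constant risk on $\Theta$. By Theorem 3(iii), the best of them, $d_0$, is minimax over every family satisfying (1.3).

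Now let $F\in\Theta$ be concentrated and concave on $(0,\infty)$. Then $F+\|F-d_0\|_\infty$ is a concave majorant of $d_0$ there. So the least concave majorant of $d_0$ has no greater loss than $d_0$ [Marshall (1970)]. It is therefore a concave estimator that is exactly minimax over this family for every $n$. This is a finite sample counterpart of the result of Kiefer and Wolfowitz (1976).

**EXAMPLE 4.2** (Progressive censoring). Put $n$ items with independent lifetimes from $F\in\Theta$ on test. After each failure, withdraw a prescribed number of survivors at random. Let $r_i$ items be on test just before the $i$th failure time $Y_i$, $i\le m$, and put $r_{m+1}=0$.

Then $\pi_j=1-F(Y_j)$ is a product of independent $\mathrm{Beta}(r_i,1)$ variables, $i\le j$, with $\pi_0=1$ and $\pi_{m+1}=0$. Under the loss $\int(F-a)^2dF$, the best level on $[Y_j,Y_{j+1})$ is

$$u_j=1-\frac{E(\pi_j^2-\pi_{j+1}^2)}{2E(\pi_j-\pi_{j+1})}=1-\prod_{i=1}^{j+1}\frac{r_i+1}{r_i+2},\qquad j=0,\dots,m.$$

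These levels increase with $j$. By Theorem 3(iii), this product estimator is minimax.

**EXAMPLE 4.3** (Multivariate samples). Take independent observations from a $p$-variate $F$ with continuous, strictly increasing margins, and let $\theta$ be its copula. Let $A$ be the probability measures on $[-\infty,\infty]^p$. The discontinuities of the distribution function of $a\in A$ lie on countably many coordinate hyperplanes, so $\int(F-a)^2dF$ is continuous in $a$.

By Theorem 3(ii), for every family of copulas there is a minimax estimator invariant under separate transformations of the coordinates. For the independence copula, the best level on each cell of the sample grid is the product of the one-dimensional ones. So $\prod_{s=1}^p(n\hat F_{n,s}(t_s)+1)/(n+2)$ is minimax, where $\hat F_{n,s}$ is the $s$th marginal EDF.

**EXAMPLE 4.4** (Tests and confidence bands). Let $G$ act trivially on $A=\{0,1\}$, and let the loss be the indicator of a wrong decision about $\theta$. Theorem 3(i) replaces any level $\alpha$ test by a level $\alpha$ rank test whose power at each alternative $\theta$ is at least the infimum over $g$ of the original power. For instance, for two samples from continuous $F_1$ and $F_2$, the most powerful rank test of $F_2=F_1$ against $F_2=F_1^\lambda$, with $\lambda>1$ given, is maximin among all tests of its level.

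For confidence bands, an action is a pair $(a,b)$ of nondecreasing functions. The indicator that $a\le F\le b$ fails is lower semicontinuous, and the area $\int(b-a)^+dF$ is continuous. The same $\delta^*$ serves for both losses. So every band can be replaced by a randomized invariant step band with no smaller confidence level and no larger maximum expected area.

## 5. Minimax results for $n\ge4$ under two-sided restrictions

We return to independent samples of fixed size and the loss (1.1). For a triple with ordered values $x\le y\le z$, put $\psi=\operatorname{sgn}(2y-x-z)$, and define

$$s(F)=E_F\,\psi(X_1,X_2,X_3).$$

Up to a constant factor, this is the skewness parameter of Randles, Fligner, Policello and Wolfe (1980). The next theorem shows that $\hat F_n$ can be minimax only over families in which $|s(F)|$ comes arbitrarily close to $1$. It is a statistical analogue of Jakobsen's (2015) observation that the sequences in Lemma 1 must, with high probability, have monotone gaps.

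**THEOREM 5.** *Let $n\ge4$, let $\mathcal F\subset\Theta$ be nonempty, and put $\gamma=\inf_{F\in\mathcal F}(1-s(F)^2)$. Under the loss* (1.1), *there is an estimator $d$, nondecreasing and with values in $[0,1]$, such that*

$$\sup_{F\in\mathcal F}R(F,d)\le\frac1n-\frac{\gamma^2}{540\,n^2}.$$

**PROOF.** (A) We first define $d$. Given $x_1,\dots,x_4$ and $t$, let $j$ be the number of $x_i\le t$. Put $\phi(x_1,\dots,x_4;t)=0$ if $j=0$ or $4$. Otherwise, delete one point $\le t$ and one point $>t$, and evaluate $\psi$ at the triple formed by $t$ and the two remaining points. Let $\phi$ be $c_j$ times the average of these $j(4-j)$ values, where

$$(c_1,c_2,c_3)=(-1,2,-1).$$

Let $\bar\phi(t)$ be the average of $\phi$ over all subsamples of size four, and set

$$d=\hat F_n+\varepsilon\bar\phi,\qquad\varepsilon=\gamma/(60n).\tag{5.1}$$

The point $t$ is the $j$th smallest member of each triple. By the signs of the $c_j$, $\phi$ is nondecreasing in $t$ as long as $j$ is constant. When $j$ increases, the EDF of the four points rises by at least $1/4$, while $\varepsilon\phi$ changes by at most $4\varepsilon<1/4$. Their sum is therefore nondecreasing from $0$ to $1$. So is $d$, which is the average of these sums.

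(B) Next we bound

$$\Lambda=E\int\phi(X_1,\dots,X_4;t)\,\big(F(t)-\hat F_4(t)\big)\,d\mu_F(t).$$

Let $Z_1<Z_2<Z_3$ be the ordered values of $X_1,X_2,X_3$. Given $t$ and $j$, the triple obtained by random deletion has the conditional law of $Z$ given $Z_j=t$. With $u=F(t)$, the probability of $j$ divided by $u(1-u)$ is $\binom4ju^{j-1}(1-u)^{3-j}$. This is $w_j$ times the density of $F(Z_j)$, where $(w_1,w_2,w_3)=(4/3,1,4/3)$. Hence

$$\Lambda=\sum_{j=1}^3c_jw_j\,E\big[(F(Z_j)-j/4)\,\psi(Z)\big],\qquad E\int\phi^2d\mu_F\le\sum_{j=1}^3c_j^2w_j=\frac{20}3.\tag{5.2}$$

Order $X_1,\dots,X_4$, and let $\psi_i$ be the value of $\psi$ when the $i$th smallest is omitted. The event $X_4\le Z_j$ means that $X_4$ has rank at most $j$. Thus

$$E[F(Z_j)\psi(Z)]=\frac14\sum_{i\le j}E\psi_i,\qquad E\psi(Z)=\frac14\sum_{i\le4}E\psi_i.$$

Substitution in (5.2) gives

$$12\Lambda=E\big[(\psi_2-\psi_1)+2(\psi_2-\psi_3)+(\psi_4-\psi_3)\big].\tag{5.3}$$

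The function $\psi$ is nondecreasing in the middle point and nonincreasing in the outer points. So all three differences in (5.3) are nonnegative. Since $F$ is continuous, the $\psi_i$ are $\pm1$ almost surely. It follows that $12\Lambda\ge2q$, where $q$ is the probability that the $\psi_i$ are not all equal.

Two independent triples have different values of $\psi$ with probability $(1-s(F)^2)/2$. We can pass from one triple to the other by three single replacements, each of which changes $\psi$ with probability at most $q$. Therefore $q\ge(1-s(F)^2)/6$, and

$$\Lambda\ge\gamma/36\qquad\text{for }F\in\mathcal F.\tag{5.4}$$

(C) We have $E[F-\hat F_n\mid X_1,\dots,X_4]=(4/n)(F-\hat F_4)$. By symmetry, Jensen's inequality, (5.2) and (5.4),

$$R(F,d)=\frac1n-\frac{8\varepsilon}{n}\Lambda+\varepsilon^2E\int\bar\phi^2d\mu_F\le\frac1n-\frac{2\varepsilon\gamma}{9n}+\frac{20\varepsilon^2}{3}=\frac1n-\frac{\gamma^2}{540n^2}.\qquad\square$$

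Theorems 4 and 5 together decide the question for a natural class of shape restrictions. Let $\alpha:(0,1)\to[-\infty,\infty)$ and $\beta:(0,1)\to(-\infty,\infty]$ be continuous, with $\alpha\le\beta$. Let $\Theta(\alpha,\beta)$ consist of the distributions whose quantile function $Q$ is $C^2$ on $(0,1)$ and satisfies

$$Q'>0,\qquad\alpha\le Q''/Q'\le\beta.$$

For example, a decreasing density corresponds to $Q''/Q'\ge0$, log-concavity of $F$ to $Q''/Q'\ge-1/u$, and log-concavity of $1-F$ to $Q''/Q'\le1/(1-u)$.

**THEOREM 6.** *Let $n\ge4$. Under the loss* (1.1), *$\hat F_n$ is minimax over $\Theta(\alpha,\beta)$ if and only if $\alpha\equiv-\infty$ or $\beta\equiv\infty$. The condition is sufficient for every $n\ge1$.*

**PROOF.** The function $\max(\alpha,\min(0,\beta))$ is finite and continuous. Setting $Q_0''/Q_0'$ equal to it and integrating gives a member $F_0$ of the family. For an increasing $C^\infty$ diffeomorphism $g$ of the line, $F_0\circ g^{-1}$ has quantile function $Q=g\circ Q_0$, and

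$$\frac{Q''}{Q'}=\frac{Q_0''}{Q_0'}+Q_0'\,\frac{g''(Q_0)}{g'(Q_0)}.$$

So (1.3) holds with convex maps if $\beta\equiv\infty$, and with concave maps if $\alpha\equiv-\infty$. Theorem 4 gives sufficiency.

Conversely, suppose that $\beta$ is finite somewhere. Then $\beta\le B$ on some interval, for a constant $B\ge0$. On that interval, $Q'(v)\le e^BQ'(u)$ whenever $u<v$. If $u<v<w$ lie in it and $e^B(w-v)<v-u$, the mean value theorem gives

$$Q(w)-Q(v)<Q(v)-Q(u).$$

Three ordered uniform variables satisfy these conditions with some probability $q_+>0$. Hence $P_F(\psi=1)\ge q_+$ throughout the family.

If $\alpha$ is also finite somewhere, the reflected argument gives $P_F(\psi=-1)\ge q_->0$ throughout the family. Then

$$1-s(F)^2=4P_F(\psi=1)P_F(\psi=-1)\ge4q_+q_->0.$$

By Theorem 5, $\hat F_n$ is not minimax. □

**REMARK 5.1.** For $n\ge4$, Theorem 5 also shows that $\hat F_n$ is not minimax over the continuous symmetric distributions with unknown center, since there $s(F)=0$.

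The same holds over all log-concave densities. For these, $F$ and $1-F$ are log-concave, so $uQ'(u)$ is nondecreasing and $(1-u)Q'(u)$ is nonincreasing. Thus $Q'$ varies by a factor of at most $3$ on $[1/4,3/4]$, and the preceding argument applies with $e^B=3$.
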